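# Tight Tolling Guarantees for Multitype Mixed Autonomous Traffic Networks with Nonlinear Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vehicles with different levels of autonomy congest a road at different rates, so a tolled network can have many equilibria of different quality. For affine latencies, fixed tolls that depend on vehicle type are known to make every equilibrium socially optimal. Standard latency models, however, are nonlinear. We determine the best worst-case guarantee of fixed tolls for Bureau of Public Roads latencies of degree at most $p$, when the headways on each road differ by a factor of at most $k$. On any network, with any number of vehicle types and source-destination pairs, we give explicit nonnegative tolls under which every equilibrium costs at most $K(k,p)$ times the optimum. Here $K$ is the generalized Kantorovich constant, so that $K(k,1)=1$ and $K(k,2)=(k+1)^2/(4k)$. We prove that no fixed tolls guarantee a smaller factor, for any $k$ and $p$. On parallel roads we obtain a guarantee that is independent of $k$ and of optimal order in $p$, and we obtain a unique, optimal equilibrium whenever the reciprocals of the latencies are convex.

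## I. INTRODUCTION

The road space a vehicle needs depends on who or what is driving it. It also depends on the road: an autonomous vehicle may platoon closely on a highway and keep a long headway on a residential street. Selfish routing with such vehicles can have several equilibria, and a planner cannot choose which one arises. Tolls should therefore be judged by the worst equilibrium they admit.

Lazar and Pedarsani [1] showed that on parallel roads with affine latencies, type-dependent tolls can make an optimal routing the only equilibrium. They proposed extending this to other networks and other latency functions, and later showed that every equilibrium can be made optimal on general networks, again with affine latencies [2]. The Bureau of Public Roads (BPR) model [3], from which these latencies are derived, is typically used with degree four.

We treat every degree. Let $p$ bound the degrees, and let $k$ bound the ratio between two headways on the same road. For $k,p>1$ let

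$$
K(k,p)=\frac{(p-1)^{p-1}}{p^p}\,\frac{(k^p-1)^p}{(k-1)(k^p-k)^{p-1}},\tag{1}
$$

and let $K(k,1)=K(1,p)=1$. Our contributions are the following.

1. On arbitrary networks, we give tolls under which every equilibrium is within a factor $K(k,p)$ of optimal (Theorem 1).
2. On parallel roads, we extend the theorem of [1] to latencies with convex reciprocal, and obtain the factor $O(p/\log p)$ for BPR latencies regardless of $k$ (Theorem 2).
3. We show that no fixed tolls improve on the constant $K(k,p)$ or on the order $p/\log p$ (Theorems 3 and 4). In particular, exact optimality on general networks is unattainable as soon as $p>1$ and $k>1$.

**Previous Work.** Marginal cost tolls are optimal for one vehicle type [4], and for several types when the social cost is strictly convex [5]. Convexity generally fails in mixed autonomy. In that setting, optimal tolls for affine latencies were found for parallel roads with two types [6] and with many types [1], and then for general networks [2, Thm. 1]. The last of these is the closest result to ours, and it is the case $p=1$ of Theorem 1.

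For nonlinear BPR latencies, Mehr and Horowitz [7] proved that marginal cost tolls, fixed at their values at an optimum, make all equilibria optimal when there are two types whose headway ratio is the same on every road. Without this homogeneity they guarantee only that one equilibrium is optimal. Corollary 2 contains their theorem for homogeneous networks. Without tolls, the Price of Anarchy for two types has order $k^p$ for fixed $p$ [8]. Section V shows that fixed marginal cost tolls can also lose a factor of order $k^p$, whereas $K(k,p)$ has order $k^{p-1}$. For $p=4$ and $k=2$, the untolled bound of [8] is about $34$, and $K(2,4)<1.95$.

We build on several earlier ideas. Our upper bound uses the variational inequality, as do [2] and [9]. Taxes built from a reference solution give tight guarantees in atomic congestion games [10], where the matching lower bounds are computational. The constant (1) is classical in reverse Jensen inequalities [11]. The bipartite graph of a routing, the tolls of Theorem 2 and their uniqueness argument come from [1]. Cancelling cycles with weights is standard in scheduling on unrelated machines (cf. [12]), and Lemma 2 is in the spirit of Milchtaich's genericity results [13].

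## II. MODEL

A directed network has roads $i\in[n]=\{1,\dots,n\}$ and is used by vehicle types $j\in[m]$. There are finitely many commodities, each with a source, a destination, a vehicle type and a positive demand of nonatomic flow. Every type has at least one commodity.

**Definition 1.** A *feasible routing* divides the demand of each commodity among the simple paths from its source to its destination. We write $f_i^j$ for the resulting flow of type $j$ on road $i$, and set $f_i=(f_i^1,\dots,f_i^m)$ and $x_i=\sum_j f_i^j$.

All vehicles on road $i$ experience the same continuous latency $\ell_i(f_i)\ge0$. The social cost is

$$
J(f)=\sum_i x_i\,\ell_i(f_i),
$$

and $J^*$ denotes its minimum over feasible routings. Our main results concern the BPR model, in which $h_i^j>0$ is the space, including headway, that a vehicle of type $j$ occupies on road $i$.

**Assumption 1.** The latencies are

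$$
\ell_i(f_i)=t_i+b_i\,y_i^{\sigma_i},\qquad y_i=\sum_j h_i^jf_i^j,
$$

where $t_i,b_i\ge0$, $1\le\sigma_i\le p$, and $h_i^j\le k\,h_i^{j'}$ for all $i,j,j'$.

The exponents are real and may differ between roads. A road whose latency is a sum of such functions is equivalent to several roads in series. Theorem 1 therefore also covers all polynomials in $y_i$ with nonnegative coefficients and degree at most $p$.

A *fixed toll* is a real number $\tau_i^j$, and type $j$ experiences cost $\ell_i(f_i)+\tau_i^j$ on road $i$. Tolls do not enter $J$.

**Definition 2.** A feasible routing is an *equilibrium* if each commodity uses only paths of minimum cost for its type.

Thus, if $f$ is an equilibrium and $g$ is feasible, then

$$
\sum_i\big(\ell_i(f_i)+\tau_i^j\big)\big(f_i^j-g_i^j\big)\le0\qquad\text{for every }j.\tag{2}
$$

Equilibria exist for all tolls. Indeed, for a continuous map $c$ on a nonempty compact convex subset of Euclidean space, some point $f$ of the set satisfies $\langle c(f),f-g\rangle\le0$ for all $g$ in the set [14], and we apply this to the path costs. The best cost that fixed tolls can guarantee is

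$$
J^{\mathrm{toll}}=\inf_\tau\ \sup\{J(f): f\text{ is an equilibrium under }\tau\}.
$$

We will use $K$ in the form

$$
K(k,p)=\max_{0\le\theta\le1}\frac{1-\theta+\theta k^p}{(1-\theta+\theta k)^p},\tag{3}
$$

which gives (1) on setting the derivative in $\theta$ to zero.

A network is *parallel* if all roads run from one common source to one common destination. As in [1], a routing $f$ on such a network defines a bipartite graph $G(f)$ on roads and types, with an edge $\{i,j\}$ when $f_i^j>0$. We call $f$ *acyclic* if $G(f)$ is a forest. The acyclic routings form a nonempty compact set, and $J^{\mathrm{ac}}$ denotes their minimum cost.

## III. TOLLING

We first construct tolls for general networks and then give stronger results for parallel roads. The general tolls add a surcharge to the marginal cost toll. The surcharge is built from the function

$$
\varphi(u)=\frac{u^p-1}{p}-(u-1),\qquad u>0,
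$$

which is nonnegative by convexity and vanishes at $u=1$.

If a random variable $U$ has mean $1$ and takes values in an interval $[a,ka]$, then

$$
p\,\mathbb E\,\varphi(U)=\mathbb E\,U^p-1\le K(k,p)-1.\tag{4}
$$

To see this, write $1=a(1-\theta+\theta k)$ with $\theta\in[0,1]$. Bounding $u^p$ by its chord on $[a,ka]$ gives $\mathbb E\,U^p\le a^p(1-\theta+\theta k^p)$, and (3) applies.

The next inequality shows that $\varphi$ controls the error made in linearizing a latency. Its coefficients $p-1$ and $p$ do not depend on $\sigma$, which lets us sum it over roads of different degrees.

**Lemma 1.** *Let $1\le\sigma\le p$, and let $\xi^j\ge0$ and $u^j>0$ for $j\in[m]$. Put $X=\sum_j\xi^j$ and $Y=\sum_j\xi^ju^j$. Then*

$$
Y^\sigma-1-\sigma(Y-1)\le(p-1)(X-1)(Y^\sigma-1)+p\sum_j\xi^j\varphi(u^j).
$$

*Proof.* Let $Z=\sum_j\xi^j(u^j)^p$ and $\eta=1-\sigma/p\ge0$. Since $p\sum_j\xi^j\varphi(u^j)=Z-pY+(p-1)X$, the right side minus the left side equals

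$$
Z+(p-1)XY^\sigma-pY^\sigma-p\eta(Y-1).
$$

If $X=0$, this is $p\eta\ge0$. Otherwise $Y>0$, and Jensen's inequality gives $Z\ge Y^pX^{1-p}$. By the weighted AM–GM inequality,

$$
Z+(p-1)XY^\sigma\ge p\,\big(Y^pX^{1-p}\big)^{1/p}\big(XY^\sigma\big)^{(p-1)/p}=p\,Y^{\sigma+\eta}.
$$

It remains to observe that

$$
Y^\sigma(Y^\eta-1)\ge\eta\,Y^\sigma\ln Y\ge\eta\,Y\ln Y\ge\eta\,(Y-1).
$$

The middle step holds because $(Y^\sigma-Y)\ln Y\ge0$ for $\sigma\ge1$. ∎

Fix an optimal routing $f^*$, and mark its quantities with a star. On each road with $x_i^*>0$, define

$$
D_i=b_i(y_i^*)^{\sigma_i},\qquad u_i^j=\frac{h_i^j\,x_i^*}{y_i^*}.
$$

Thus $D_i$ is the congestion delay at the optimum, and $u_i^j$ is the headway of type $j$ relative to the mean headway on the road.

**Theorem 1.** *Consider any network satisfying Assumption 1, and levy the nonnegative tolls*

$$
\tau_i^j=\begin{cases}D_i\big(\sigma_iu_i^j+\varphi(u_i^j)\big)&\text{if }x_i^*>0,\\0&\text{otherwise.}\end{cases}\tag{5}
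$$

*Then every equilibrium $f$ satisfies*

$$
J(f)\le J^*+p\sum_{i:\,x_i^*>0}\sum_jD_i\,\varphi(u_i^j)\,f_i^{*j}\le K(k,p)\,J^*.\tag{6}
$$

*Proof.* Write $\tau_i^j=\pi_i^j+s_i^j$, where

$$
\pi_i^j=x_i^*\frac{\partial\ell_i}{\partial f_i^j}(f_i^*)=D_i\sigma_iu_i^j
$$

is the marginal cost toll and $s_i^j=D_i\varphi(u_i^j)$ is the surcharge. Both are zero if $x_i^*=0$. Let $\Delta$ denote the value of a quantity at $f$ minus its value at $f^*$, and define

$$
L^j=\sum_i\big(\ell_i(f_i^*)+\pi_i^j\big)\Delta f_i^j,\qquad
I^j=\sum_i\Delta\ell_i\,\Delta f_i^j,\qquad
E_i=x_i^*\Delta\ell_i-\sum_j\pi_i^j\Delta f_i^j.
$$

Expanding $\Delta(x_i\ell_i)=\ell_i(f_i^*)\Delta x_i+x_i^*\Delta\ell_i+\Delta x_i\Delta\ell_i$ gives

$$
J(f)-J^*=\sum_j(L^j+I^j)+\sum_iE_i.\tag{7}
$$

The number $L^j$ is the derivative of $J$ at $f^*$ in the feasible direction that moves only type $j$ toward $f$. Optimality of $f^*$, and (2) with $g=f^*$, therefore give

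$$
L^j\ge0,\qquad L^j+I^j\le-\sum_is_i^j\Delta f_i^j.\tag{8}
$$

Next we claim that on every road

$$
E_i\le(p-1)\,\Delta x_i\,\Delta\ell_i+p\sum_js_i^jf_i^j.\tag{9}
$$

If $x_i^*=0$, the left side is zero and the right side is nonnegative. Otherwise apply Lemma 1 with $\sigma=\sigma_i$, $\xi^j=f_i^j/x_i^*$ and $u^j=u_i^j$. Then $X=x_i/x_i^*$ and $Y=y_i/y_i^*$, so

$$
\Delta\ell_i=D_i(Y^{\sigma_i}-1),\qquad E_i=D_ix_i^*\big(Y^{\sigma_i}-1-\sigma_i(Y-1)\big).\tag{10}
$$

Multiplying the inequality of the lemma by $D_ix_i^*$ yields (9).

Insert (9) into (7), and use $\sum_i\Delta x_i\Delta\ell_i=\sum_jI^j$ followed by the two parts of (8):

$$
\begin{aligned}
J(f)-J^*&\le\sum_j(L^j+pI^j)+p\sum_{i,j}s_i^jf_i^j\\
&\le p\sum_j(L^j+I^j)+p\sum_{i,j}s_i^jf_i^j\\
&\le p\sum_{i,j}s_i^jf_i^{*j}.
\end{aligned}
$$

This is the first inequality in (6).

For the second, fix a road with $x_i^*>0$, and let $U=u_i^j$ with probability $f_i^{*j}/x_i^*$. Then $U$ has mean $1$ and its values differ by a factor of at most $k$. By (4),

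$$
p\sum_js_i^jf_i^{*j}\le\big(K(k,p)-1\big)D_ix_i^*.
$$

Summing over roads and using $\sum_iD_ix_i^*\le J^*$ completes the proof. ∎

Only first-order optimality of $f^*$ was used. If the planner has merely a local minimizer $f^*$ of the nonconvex function $J$, the same formula guarantees $J(f)\le K(k,p)J(f^*)$.

By (6), the loss is at most $p$ times the surcharge that $f^*$ itself would pay. This gives the following.

**Corollary 1.** *Under the tolls (5), every equilibrium is optimal if $p=1$. The same holds for any $p$ if no road carries two types with different headways in $f^*$.*

Headway differences that persist across all roads can be factored out.

**Corollary 2.** *Under Assumption 1, choose weights $w^j\ge1$, and suppose that on each road the numbers $h_i^j/w^j$ differ by a factor of at most $\kappa$. Then there are nonnegative fixed tolls under which every equilibrium satisfies*

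$$
J(f)\le\Big(1+\big(K(\kappa,p)-1\big)\max_jw^j\Big)J^*.
$$

*Proof.* Let $z_i=\sum_jw^jf_i^j$ and $\lambda^j=1+(p-1)w^j\ge1$. Keep $\pi_i^j$, and on roads with $x_i^*>0$ replace the surcharge by

$$
s_i^j=\frac{p\,w^j}{\lambda^j}\,D_i\,\varphi(v_i^j),\qquad v_i^j=\frac{h_i^jz_i^*}{w^jy_i^*}.
$$

Relations (7), (8) and (10) still hold. Apply Lemma 1 with $\xi^j=w^jf_i^j/z_i^*$ and $u^j=v_i^j$, and multiply by $D_iz_i^*$. Since $E_i\ge0$ by (10), and $z_i^*\ge x_i^*$,

$$
E_i\le\frac{z_i^*}{x_i^*}E_i\le(p-1)\Delta z_i\,\Delta\ell_i+\sum_j\lambda^js_i^jf_i^j.
$$

The outer inequality also holds when $x_i^*=0$. Now (7) and (8) give

$$
J(f)-J^*\le\sum_j\lambda^j\Big(L^j+I^j+\sum_is_i^jf_i^j\Big)\le\sum_{i,j}\lambda^js_i^jf_i^{*j}.
$$

By (4), applied to the values $v_i^j$ with probabilities $w^jf_i^{*j}/z_i^*$, the last sum is at most $(K(\kappa,p)-1)\sum_iD_iz_i^*$. Finally, $z_i^*\le x_i^*\max_jw^j$. ∎

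The homogeneous networks of [7] admit $\kappa=1$. In that case the surcharge vanishes and all equilibria are optimal.

We now turn to parallel roads, where the dependence on $k$ can be removed. For $\sigma\ge1$ define

$$
\gamma(\sigma)=\max_{0\le r\le1}\frac{1}{\big(1+(\sigma-1)r^\sigma\big)\big(1-(1-1/\sigma)r\big)}.\tag{11}
$$

For instance, $\gamma(1)=1$, $\gamma(2)=27/25$ and $\gamma(4)\approx1.348$.

**Theorem 2.** *Consider parallel roads whose latencies are strictly increasing in the flow of each type.*

*(i) Every acyclic routing $g$ is the unique equilibrium under the tolls*

$$
\tau_i^j=\begin{cases}\mu-\ell_i(g_i)&\text{if }g_i^j>0,\\P&\text{otherwise,}\end{cases}
$$

*for any $\mu$ and all sufficiently large $P$. Hence $J^{\mathrm{toll}}\le J^{\mathrm{ac}}$.*

*(ii) If each $1/\ell_i$ is differentiable and convex on $\mathbb R^m_{\ge0}\setminus\{0\}$, then $J^{\mathrm{ac}}=J^*$. An optimal routing can then be made the unique equilibrium.*

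*(iii) Under Assumption 1, for every $k$,*

$$
J^{\mathrm{ac}}\le\max_i\gamma(\sigma_i)\,J^*,
$$

*and $\max_{1\le\sigma\le p}\gamma(\sigma)=O(p/\log p)$ as $p\to\infty$.*

*Proof.* (i) Let $P$ exceed $\mu$ plus the largest feasible latency. Any equilibrium $f$ then has $G(f)\subseteq G(g)$. The cost on an edge $\{i,j\}$ of $G(g)$ is $\mu+d_i$, where $d_i=\ell_i(f_i)-\ell_i(g_i)$.

Suppose $f\ne g$. Orient an edge as $j\to i$ if $f_i^j>g_i^j$, and as $i\to j$ if $f_i^j<g_i^j$. Take a longest directed path. Since $G(g)$ is a forest, its first node has no incoming edge and its last node has no outgoing edge. By flow conservation, both are roads. Strict monotonicity gives $d_i<0$ at the first and $d_i>0$ at the last. But at each step $i\to j\to i'$, type $j$ uses road $i'$ in $f$, so $d_{i'}\le d_i$. This is a contradiction.

(ii) Let $f^*$ be optimal and put $C_i=x_i^*\ell_i(f_i^*)$. We first find positive vectors $\omega_i$ such that

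$$
\langle\omega_i,f_i\rangle\le\langle\omega_i,f_i^*\rangle\quad\Longrightarrow\quad x_i\ell_i(f_i)\le C_i.\tag{12}
$$

If $x_i^*=0$, any positive vector works. Otherwise, the function $f_i\mapsto x_i-C_i/\ell_i(f_i)$ is concave and vanishes at $f_i^*$. Let $\omega_i$ be its gradient there, whose entries are at least $1$. The tangent inequality gives (12) for $f_i\neq0$, and the case $f_i=0$ is trivial.

Start from $f^*$, and suppose the current routing has a cycle $i_1,j_1,\dots,i_q,j_q$. Here type $j_l$ uses roads $i_l$ and $i_{l+1}$, with $i_{q+1}=i_1$. Move $\varepsilon\delta_l$ units of type $j_l$ from $i_l$ to $i_{l+1}$, where

$$
\delta_1=1,\qquad\delta_l=\delta_{l-1}\,\omega_{i_l}^{j_{l-1}}\big/\omega_{i_l}^{j_l}\quad(2\le l\le q).
$$

This preserves the demands, and it preserves $\langle\omega_i,f_i\rangle$ on every road except possibly $i_1$. On $i_1$ the change is linear in $\varepsilon$. Choose the sign of $\varepsilon$ so that this change is nonpositive, and increase $|\varepsilon|$ until a flow on the cycle reaches zero. An edge disappears and none is created. After finitely many such steps the routing is acyclic, and by (12) its cost is at most $\sum_iC_i=J^*$.

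(iii) We construct strictly increasing latencies $\hat\ell_i$ that satisfy the hypothesis of (ii), with $\ell_i\le\hat\ell_i\le\gamma(\sigma_i)\ell_i$. An acyclic routing that is optimal for $\hat\ell$ then has the required cost for $\ell$.

If $t_i=0$ or $\sigma_i=1$, take $\hat\ell_i=\ell_i$. Otherwise write $\sigma=\sigma_i$ and $\ell_i=t_iH(r)$, where $H(r)=1+(\sigma-1)r^\sigma$ and $r$ is a suitable positive multiple of $y_i$. Set $\hat\ell_i=t_i/\psi(r)$ with

$$
\psi(r)=\begin{cases}1-(1-1/\sigma)r&\text{if }r\le1,\\1/H(r)&\text{if }r\ge1.\end{cases}
$$

The two pieces have the same value and slope at $r=1$. The second is convex, because for $r\ge1$

$$
2(H')^2-HH''=\sigma(\sigma-1)^2r^{\sigma-2}\big((\sigma+1)r^\sigma-1\big)\ge0.
$$

So $\psi$ is positive, differentiable, strictly decreasing and convex. On $[0,1]$, the inequality $H\psi\le1$ reduces to $\sigma r^{\sigma-1}\le1+(\sigma-1)r^\sigma$, which is AM–GM. Also $H\psi\ge1/\gamma(\sigma)$ by (11). Thus $\hat\ell_i$ has the stated properties.

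It remains to estimate $\gamma$. On $[0,1]$ we have $H\ge1$ and $\psi\ge1/\sigma$, so $\gamma(\sigma)\le\sigma$. Let $\sigma>1$. If $r\le\sigma^{-1/(2\sigma)}$, then $1-e^{-a}\ge a/(1+a)$ gives

$$
\psi(r)\ge1-\sigma^{-1/(2\sigma)}\ge(1+2\sigma/\ln\sigma)^{-1}.
$$

For larger $r\le1$ we have $H(r)\ge\sqrt\sigma$, so $H\psi\ge\sigma^{-1/2}$. Therefore $\gamma(\sigma)\le\min\{\sigma,\,1+2\sigma/\ln\sigma\}$, which gives the claimed order. ∎

Part (ii) covers $(t_i+y_i)^{\sigma_i}$ for all $\sigma_i>0$, which includes the affine latencies of [1] and all pure powers. It also covers $t_ie^{y_i}$ with $t_i>0$, and every differentiable, strictly increasing concave latency. These forms may be mixed within one network.

## IV. NECESSITY OF THE LOSS

We now show that both guarantees are tight against all fixed tolls, including subsidies. The obstruction is that tolls cannot force vehicle types to remain mixed.

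**Lemma 2.** *On parallel roads with continuous latencies, every toll vector admits an acyclic equilibrium. In particular, $J^{\mathrm{toll}}=J^{\mathrm{ac}}$ in the setting of Theorem 2.*

*Proof.* Suppose an equilibrium has a cycle $i_1,j_1,\dots,i_q,j_q$. Type $j_l$ has equal cost on roads $i_l$ and $i_{l+1}$. When we sum these equalities, the latencies cancel, leaving

$$
\sum_{l=1}^q\big(\tau_{i_l}^{j_l}-\tau_{i_{l+1}}^{j_l}\big)=0.
$$

Hence all equilibria are acyclic when the toll vector lies outside a certain finite union of hyperplanes.

Given any $\tau$, take toll vectors $\tau^{(\nu)}\to\tau$ outside these hyperplanes, with equilibria $f^{(\nu)}$. Passing to a subsequence, $f^{(\nu)}\to f$. Every edge of $G(f)$ belongs to $G(f^{(\nu)})$ for large $\nu$. So $f$ is acyclic, and by continuity it is an equilibrium under $\tau$. ∎

**General networks.** We apply the lemma to parallel routes, each made of several roads, on which mixing is beneficial.

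**Theorem 3.** *Let $k,p>1$ and $\varepsilon>0$. There is a network satisfying Assumption 1, with one source and one destination, for which*

$$
J^{\mathrm{toll}}/J^*\ge K(k,p)-\varepsilon.
$$

*There is also such a network with four roads and two types for which $J^{\mathrm{toll}}>J^*$.*

*Proof.* Choose integers $0<a<m\le N$, and put

$$
\theta=a/m,\qquad A=1-\theta+\theta k,\qquad B=1-\theta+\theta k^p.
$$

Join the source to the destination by $N$ internally disjoint routes, each consisting of $m$ roads in series. Every road has latency $y_i^p/m$. On the $l$-th road of each route, the types $l,l+1,\dots,l+a-1$ (modulo $m$) have headway $k$, and the others have headway $1$. Each of the $m$ types has demand $N/m$.

If every type is split evenly among the routes, then $y_i=A$ on every road. Hence $J^*\le NA^p$.

Each type has headway $k$ on exactly $a$ roads of a route. If a route carries total flow $x$, the average of $y_i$ along it is therefore $Ax$, and by Jensen's inequality its latency is at least $A^px^p$. If it carries a single type, its latency is exactly $Bx^p$.

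Fix any tolls, and view each route as one road by summing its latencies and tolls. Lemma 2 provides an acyclic equilibrium $f$. At most $m-1$ routes carry more than one type in $f$. Indeed, $q$ such routes and the $m$ types span a forest with at least $2q$ edges, so $2q\le q+m-1$.

Choose $m-1$ routes that include all of these. Let $c_r=A^p$ on the chosen routes and $c_r=B$ on the others. The route flows $x_r$ sum to $N$, so Hölder's inequality gives

$$
J(f)\ge\sum_rc_rx_r^{p+1}\ge N^{p+1}\Big(\sum_rc_r^{-1/p}\Big)^{-p}.
$$

With $\delta=(m-1)/N$, we conclude that

$$
\frac{J^{\mathrm{toll}}}{J^*}\ge\Big(\delta+(1-\delta)AB^{-1/p}\Big)^{-p}.\tag{13}
$$

As $N\to\infty$, the right side tends to $B/A^p$. By (3), this is arbitrarily close to $K(k,p)$ for a suitable rational $\theta$.

For the second claim take $a=1$ and $m=N=2$. Strict convexity gives $A^p<B$, so the right side of (13) exceeds $1$. ∎

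Theorems 1 and 3 together show that, over networks satisfying Assumption 1 with $J^*>0$,

$$
\sup\frac{J^{\mathrm{toll}}}{J^*}=K(k,p).
$$

The routes in the construction are disjoint and each type is a single commodity. The supremum is therefore unchanged if tolls may depend on a vehicle's whole path, source and destination.

**Parallel roads.** Two roads suffice to match the order in Theorem 2(iii).

**Theorem 4.** *For all sufficiently large $p$, there is a network of two parallel roads with two types and BPR latencies of degree $p$ for which $J^{\mathrm{toll}}/J^*\ge p/(216\ln p)$.*

*Proof.* Let $R=p/(18\ln p)$, with $p$ large enough that $1\le R\le p$. The two types have demands $2$ and $R+1$, and

$$
\ell_1=\frac1R\Big(\frac{Rf_1^1+f_1^2}{2R}\Big)^p,\qquad
\ell_2=1+\Big(\frac{2Rf_2^1+f_2^2}{2R+1}\Big)^p.
$$

Write $(\alpha,\beta)=(f_2^1,f_2^2)$. The routing $(1,1)$ shows that $J^*\le(R+1)/R+4\le6$. In general, the numerators in the parentheses exceed their denominators by

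$$
e_1=R(1-\alpha)+1-\beta,\qquad e_2=2R(\alpha-1)+\beta-1.
$$

Consider an acyclic routing, so that one of the four flows is zero. If $\beta\ge R/2$, then $J\ge R/2$. Otherwise $x_1\ge R/2$, and one of the following holds:

- $\alpha=0$, in which case $e_1\ge1$;
- $\alpha=2$, in which case $e_2\ge1$;
- $\beta=0$, in which case $2e_1+e_2=1$.

In each case $\max\{e_1,e_2\}\ge1/3$. If $e_1\ge1/3$, road 1 contributes at least $\frac12(1+\frac1{6R})^p$ to $J$. If $e_2\ge1/3$, then $x_2\ge1$, and road 2 contributes at least $(1+\frac1{9R})^p$. Since

$$
\Big(1+\frac1{9R}\Big)^p\ge e^{p/(18R)}=p\ge R,
$$

we have $J^{\mathrm{ac}}\ge R/2$. Lemma 2 now gives $J^{\mathrm{toll}}/J^*\ge R/12$. ∎

## V. NUMERICAL EXAMPLE

This example illustrates (5) and shows that Theorem 1 fails without the surcharge. The network is a triangle with one road in each direction along each side, a topology familiar from Price of Anarchy lower bounds [15]. Each of the six ordered pairs of nodes has unit demand. It can use its direct road, or a detour along two roads of the opposite orientation. Clockwise pairs have type 1 and the others have type 2. The latency is $(5f^1+f^2)^4$ on clockwise roads and $(f^1+5f^2)^4$ on the others. Thus $p=4$ and $k=5$, and a vehicle has headway $5$ on its direct road and $1$ on its detour.

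If all vehicles detour, each road carries two units at latency $16$, and $J=192$. This is optimal. By Hölder's inequality, a road with direct flow $d$ and detouring flow $e$ contributes

$$
(d+e)(5d+e)^4\ge(5^{4/5}d+e)^5\ge(2d+e)^5.
$$

The six values of $2d+e$ sum to $12$ in every routing, so convexity gives $J\ge6\cdot2^5=192$.

At this optimum, $D_i=16$ and $u_i^j=h_i^j$. The table lists the resulting tolls and the path costs when all vehicles drive directly.

| Tolls | Toll on direct road | Toll per detour road | Cost of direct path | Cost of detour |
|---|---|---|---|---|
| Fixed marginal cost | 320 | 64 | 945 | 1378 |
| Tolls (5) | 2752 | 64 | 3377 | 1378 |

Under the fixed marginal cost tolls of [2] and [7], the all-direct routing is an equilibrium. Its social cost is $3750$, about $19.5$ times the optimum, which exceeds $K(5,4)\approx16.8$. Under (5), every equilibrium has cost $192$ by Corollary 1.

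The same calculation applies for any fixed $p>1$ and all large $k$. Fixed marginal cost tolls then admit the all-direct equilibrium, since $k^p+p2^pk\le2(k^p+p2^p)$. Its cost is $k^p/2^{p+1}$ times the optimum.

## VI. CONCLUSION

For multitype traffic with BPR latencies on general networks, the best factor that fixed tolls can guarantee is exactly $K(k,p)$. It is achieved by adding an explicit surcharge to the marginal cost toll. On parallel roads, the best factor independent of the headways has order $p/\log p$, and there is no loss when the reciprocal latencies are differentiable and convex. Our matching lower bound for general networks chooses the number of types freely and lets their ordering by headway vary between roads. The sharp constants for a prescribed number of types, for a common ordering of the types, and for parallel roads of a given degree remain open.
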